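# Utility Can Hide the Noise Law: Minimax Regret in Doubly Nonparametric Contextual Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual pricing with binary feedback and valuation $\mu(x)+\xi$. The utility $\mu$ is an unknown $\gamma$-Hölder function on $[0,1]^d$, and the tail of $\xi$ is an unknown $\beta$-Hölder function. Revenue is strongly unimodal, and the context density is bounded above and below. Fan et al. (2026) obtain regret $\widetilde O\big(T^{\frac{2\beta-1}{4\beta-3}}+T^{\frac{2\gamma+d}{4\gamma+d}}\big)$ in this model. For $\beta\ge2$ we prove that every policy has worst-case regret $\Omega(T^\rho)$, where
$$\rho=\max\Big\{\frac{d}{d+2\gamma},\ \frac{3}{2\beta+1},\ \frac{2\beta-2+\kappa}{4\beta-4+\kappa}\Big\},\qquad \kappa=\min\Big\{1,\frac\beta\gamma\Big\}.$$
The third term comes from markets in which a change of utility exactly cancels a change of noise law along a price curve. For $\beta>2$ we also attain $\widetilde O(T^\rho)$. This holds for all parameters if the context law is known. If it is unknown, it holds outside a small parameter window, and in particular whenever $d\le4$ or $\beta\ge3$.

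## 1 Introduction

A seller who personalizes prices must learn how valuations depend on customer features and how they are dispersed. In the random utility model, customer $t$ has context $x_t$ and valuation
$$v_t=\mu(x_t)+\xi_t .$$
The seller posts a price $p_t$ and sees only $y_t=\mathbf 1\{v_t\ge p_t\}$. We study the *doubly nonparametric* version of this model (Chen et al., 2024), where $\mu$ and the tail $g$ of the noise are known only to be $\gamma$-smooth and $\beta$-smooth, respectively.

Under strongly unimodal revenue, the best general guarantee we know is that of the ORBIT policy of Fan, Han, Lv, Xu and Zhou (2026):
$$\widetilde O\Big(T^{\frac{2\beta-1}{4\beta-3}}+T^{\frac{2\gamma+d}{4\gamma+d}}\Big).\tag{1}$$
They attribute the first term to learning the map from utilities to optimal prices, and the second to learning the utility. They prove that the first term is necessary for a linear utility with finitely many contexts. The guarantee (1), however, assumes a context density bounded above and below, which excludes those hard instances.

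There is reason to expect a better rate under a density. If the utility is known and continuously distributed, greedy prices already sweep out an interval of arguments of $g$, and the regret falls to $T^{3/(2\beta+1)}$ (Chai et al., 2026). We determine how much of this free exploration remains when the utility is unknown and nonparametric.

### 1.1 Our contributions

Put $\kappa=\min\{1,\beta/\gamma\}$ and
$$A_0=\max\big\{(\beta-1)(2+d/\gamma),\ 2\beta+1,\ 4\beta-4+\kappa\big\},\qquad \rho=1-\frac{2\beta-2}{A_0}.\tag{2}$$
This is the exponent in the abstract.

**A lower bound that couples the two smoothness orders.** Theorem 2 gives regret $\Omega(T^\rho)$, even for uniform contexts. Its main construction adds bumps of width $w$ and height $w^\beta$ to the noise quantiles and subtracts their effect from the utility. Along one price curve, all the resulting markets have identical demand. A $\gamma$-Hölder utility can absorb about $w^{-\kappa}$ such bumps, and the seller must pay to uncover each one.

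Consequently, the costs of the two unknowns do not separate. For $d=1$, the exponent $\rho$ tends to $1/2$ if $\beta=3$ and $\gamma\to\infty$, and also if $\gamma=3$ and $\beta\to\infty$. Yet it equals $5/9$ at $\beta=\gamma=3$. So it is not the maximum of a function of $\beta$ and a function of $(\gamma,d)$.

**A matching policy.** Theorem 1 attains $\widetilde O(T^\rho)$ for $\beta>2$. It assumes nothing about the distribution of $\mu(x_t)$, which may have atoms or be concentrated near a point. The main step is a converse to the construction: in any dimension, the utility can hide only $\widetilde O(w^{-\kappa})$ degrees of freedom of the noise law. The policy is not computationally efficient. In part of the window $2<\beta<3$, $\gamma>\beta$, $2\gamma<d<3\gamma$, it needs to know the context law to attain $\rho$.

**When the ORBIT bound is sharp.** For $\beta>2$, the exponent in (1) is optimal if and only if $d=1$ and $\beta-1\le\gamma\le\beta$. Table 1 gives examples.

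| $(\beta,\gamma,d)$ | Exponent in (1) | Minimax exponent | Binding difficulty |
|---|---|---|---|
| $(3,3,1)$ | $5/9$ | $5/9$ | hidden noise bumps |
| $(3,6,1)$ | $5/9$ | $9/17$ | hidden noise bumps |
| $(3,2,4)$ | $2/3$ | $5/9$ | hidden noise bumps |
| $(9/4,9,1)$ | $7/12$ | $6/11$ | estimating $g'$ |
| $(3,1,4)$ | $3/4$ | $2/3$ | estimating $\mu$ |

*Table 1. Regret exponents with an unknown context law.*

### 1.2 Related works

For linear utility and unimodal revenue, Fan, Guo and Yu (2024) introduced a kernel-based policy, and Wang and Chen (2025) found the rate $T^{3/5}$ at $\beta=2$. Chen et al. (2024) treated Hölder utilities with $\gamma\in\{2,4\}$, and (1) improves on their bounds. Tullii et al. (2024) and Gong et al. (2026) work without unimodality, where the rates differ.

Besides Fan et al. (2026), the closest work is Chai et al. (2026). They prove the rate $T^{3/(2\beta+1)}$ for a known utility, so the second term of $\rho$ is theirs. They also consider a pilot estimate of the utility with error $\epsilon$, built in $T_0$ rounds, and obtain regret $\widetilde O(\max\{T_0,T\epsilon^2,T^{3/(2\beta+1)}\})$. This requires a well-spread index and a Lipschitz condition on the normalized pilot error. With the usual pilot rate at $(\beta,\gamma,d)=(3,3,1)$, their expression is $T^{7/13}$. Our lower bound there is $T^{5/9}$, on markets where $\mu(x_t)$ has a density bounded above and below. A restriction on the pilot error is therefore essential to their result.

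The exponent $d/(d+2\gamma)$ is the cumulative cost of nonparametric regression. It appears in pricing with partially linear demand (Bu et al., 2022). Our third term builds on the uninformative prices of Broder and Rusmevichientong (2012), also used by Chen and Gallego (2021), Xu and Wang (2021) and Fan et al. (2026). The new point is to use the utility to make a whole curve of prices uninformative, which produces the exponent $\kappa$.

The upper bound borrows three classical tools: tests between convex hulls (Le Cam, 1973; Birgé, 1983; Donoho and Liu, 1991), the random segments used to prove Poincaré inequalities, and barycentric spanners (Awerbuch and Kleinberg, 2008).

*Organization.* Section 2 sets up the model. Section 3 gives the policy and its guarantee, Section 4 the lower bound, and Section 5 the remaining questions. Proofs not given in the text are in the appendices.

*Notation.* For $a>0$ and $k=\lceil a\rceil-1$, the norm $\|f\|_{\mathcal H^a}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(a-k)$-Hölder seminorms of those of order $k$. The constants $c,C>0$ depend only on $\beta,\gamma,d$, the constants in Assumptions A–C and the tuning exponent $A$ below. We write $\ell=\log T$ and take $T$ sufficiently large.

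## 2 Problem formulation and assumptions

### 2.1 Pricing with binary feedback

A *market* is a pair $m=(\mu_m,g_m)$ with $g_m(z)=\mathbb P(\xi>z)$. The noises are i.i.d., have mean zero and are independent of the contexts. Prices lie in $[0,1]$, and $\mu_m(x)+\xi\in[0,1]$ almost surely for every $x\in\mathcal X=[0,1]^d$. Demand and revenue are
$$D_m(x,p)=g_m(p-\mu_m(x)),\qquad R_m(x,p)=pD_m(x,p).$$
We extend $D_m$ to all real $p$ by the same formula. Note that
$$\mu_m(x)=\int_0^1D_m(x,p)\,dp.\tag{3}$$
Let $p_m(x)$ be the optimal price and $q_m(x)=D_m(x,p_m(x))$ the purchase probability at that price. The regret of a policy is
$$\mathrm{Regret}_m(T)=\mathbb E\sum_{t\le T}\big[R_m(x_t,p_m(x_t))-R_m(x_t,p_t)\big].$$

### 2.2 Smoothness and revenue curvature

We use the setting of Fan et al. (2026, Section 5.2), with maximal price one.

**Assumption A (Density).** The contexts are i.i.d. from a law $P$ whose density on $\mathcal X$ lies in $[f_{\min},f_{\max}]\subset(0,\infty)$.

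**Assumption B (Smoothness).** $\|\mu_m\|_{\mathcal H^\gamma}\le L_\mu$ and $\|g_m\|_{\mathcal H^\beta}\le L_g$.

**Assumption C (Strong unimodality).** For every $x$ we have $p_m(x)\in(0,1)$, and for all $p\in[0,1]$,
$$\tfrac{\sigma_r}2|p-p_m(x)|^2\le R_m(x,p_m(x))-R_m(x,p)\le\tfrac{L_r}2|p-p_m(x)|^2 .$$

Let $\mathcal M$ be the class of markets satisfying Assumptions B and C. A star marks the true market. Nearby markets can be compared through their noise quantile functions.

**Lemma 1.** *Let $\beta>2$ and let $\varpi>0$ be at most a small constant. The following hold for all $m\in\mathcal M$ with $\|D_m-D_*\|_\infty\le2\varpi^\beta$.*

*(a) $\|g_m'-g_*'\|_\infty+\|p_m-p_*\|_\infty\le C\varpi^{\beta-1}$. Moreover, for all $x$ and $p\in[0,1]$,*
$$|p_m(x)-p_*(x)|\le C|\partial_p(R_m-R_*)(x,p)|+C\varpi^{\beta-2}|p-p_*(x)| .$$

*(b) $-g_m'(p_m(x)-\mu_m(x))\ge\sigma_r/8$ and $|q_m(x)-q_m(x')|\le C|\mu_m(x)-\mu_m(x')|$.*

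*(c) There is an interval $I\subset(0,1)$, independent of $m$ and containing the $c$-neighborhood of $q_m(\mathcal X)$, such that $g_m(z)=s$ has a unique solution $z=G_m(s)$ for each $s\in I$. On $I$,*
$$\|G_m\|_{\mathcal H^\beta}\le C,\qquad |G_m'|\ge c,\qquad |G_m^{(i)}-G_*^{(i)}|\le C\varpi^{\beta-i}\quad(i=0,1,2).$$

## 3 Hull elimination and its regret guarantee

Throughout this section $\beta>2$, and $A\ge A_0$ is a fixed tuning exponent. We assume that
$$P\text{ is known},\qquad\text{or}\qquad A\ge\min\{4\beta-3,\ 1+\beta d/\gamma\}.\tag{4}$$

Let $\mathcal M_0\subset\mathcal M$ be a finite $T^{-3}$-net for the distance $\|D_m-D_{m'}\|_\infty$. Replacing the true market by a nearest net point changes the law of the transcript by at most $T^{-2}$ in total variation, and the regret by $o(1)$. We therefore assume $m_*\in\mathcal M_0$.

### 3.1 Epochs, prices and tests

The policy first posts uniform prices for $\lceil\sqrt T\rceil$ periods. It averages the outcomes over cubes of side $1/\lceil T^{1/(4d+4)}\rceil$ in $\mathcal X\times[0,1]$, which gives an estimate $\widetilde D$. Put
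$$a=\frac{\min\{\gamma,1\}}{8d+8},\qquad w_1=T^{-a/A},\qquad \mathcal M_1=\{m\in\mathcal M_0:\|D_m-\widetilde D\|_\infty\le w_1^\beta\},$$
and choose any $\hat m_1\in\mathcal M_1$.

Epoch $k$ starts with a set $\mathcal M_k$ of surviving markets and a reference market $\hat m_k\in\mathcal M_k$. We denote the objects of the reference market by $\hat\mu,\hat g,\hat G,\hat p,\hat q$, adding the index $k$ when needed. The epoch has parameters
$$w=4^{1-k}w_1,\qquad \delta=w^{\beta-1},\qquad n=\lceil\ell^3w^{-A}\rceil,\qquad \varsigma=w^A/\ell .$$
Split the purchase probabilities into *cells* $I_j=[jw,(j+1)w)$, with enlargements $I_j^+=[(j-1)w,(j+2)w]$. Define $j(x)$ by $\hat q(x)\in I_{j(x)}$. Only the $O(1/w)$ cells that meet $\hat q(\mathcal X)$ are used.

**Algorithm 1 (Hull elimination, epoch $k$).**

1. *Price.* For $n$ periods, given $x$, independently post
   - with probability $\delta^2$, a uniform price in $[0,1]$;
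   - with probability $\delta^2/w^2$, the local price $\hat\mu(x)+\hat G(s)$, with $s$ uniform on $I^+_{j(x)}$;
   - otherwise, the greedy price $\hat p(x)$.

   Let $Q=P$ if $P$ is known, and otherwise let $Q$ be the empirical law of the epoch's contexts. Write $\|F\|^2=\int\mathbb E[F(x,p)^2\mid x]\,Q(dx)$, where $p$ follows this pricing rule.

2. *Test.* Consider the functionals $\Lambda(m)=D_m(x,p)$, for $(x,p)$ in a grid of mesh $T^{-1/\min\{\gamma,1\}}$, and $\Lambda(m)=G_m'(s)$, for $s\in T^{-1}\mathbb Z\cap\bigcup_jI_j^+$. For each of them, take every pair $u<u'$ in $T^{-1}\mathbb Z$ such that
$$\mathcal S_-=\{m\in\mathcal M_k:\Lambda(m)\le u\},\qquad \mathcal S_+=\{m\in\mathcal M_k:\Lambda(m)\ge u'\}$$
are nonempty. Let $D_\pm$ be closest points of the convex hulls of $\{D_m:m\in\mathcal S_\pm\}$. If $\|D_+-D_-\|^2>\varsigma$, compute over the epoch
$$Z=\sum_t(D_+-D_-)(x_t,p_t)\Big(y_t-\frac{(D_++D_-)(x_t,p_t)}2\Big).$$
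Discard $\mathcal S_-$ if $Z>0$, and discard $\mathcal S_+$ otherwise. The markets discarded by no test form $\mathcal M_{k+1}$.

3. *Update.* Fit the greedy observations by least squares over a minimal sup-norm $\delta$-net of $\{D_m(\cdot,\hat p(\cdot)):m\in\mathcal M_k\}$. Let $\hat m_{k+1}$ be an $m\in\mathcal M_{k+1}$ for which $D_m(\cdot,\hat p(\cdot))$ is closest to the fit in $L^2(dx)$.

The policy stops at period $T$. If any step is undefined, it posts $1/2$ from then on.

Set $\theta=w_1^{\beta/2-1}$, which tends to zero. Each statement below concerns a completed epoch and holds with probability at least $1-T^{-3}$, given a past on which the earlier statements held.

### 3.2 What the tests can miss

A *contrast* $\lambda$ is a difference of two probability vectors on $\mathcal M_k$. Put
$$F_\lambda=\sum_m\lambda_mD_m,\qquad h_\lambda=\sum_m\lambda_m\mu_m,\qquad \phi_\lambda=\sum_m\lambda_mG_m .$$
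Call $\lambda$ *undetected* if $\|F_\lambda\|^2\le\varsigma$. Write $[\phi]_j=\sup_{I_j^+}|\phi'|$ and $\nu_j=P(j(x)=j)$. We track the quantities
$$\epsilon_k=\max_{m,m'\in\mathcal M_k}\|D_m-D_{m'}\|_\infty,\qquad e_j=\max_{m,m'\in\mathcal M_k}[G_m-G_{m'}]_j,\qquad e_j^+=\max_{m,m'\in\mathcal M_{k+1}}[G_m-G_{m'}]_j .$$

**Lemma 2.** *We have $m_*\in\mathcal M_1$ and $m_*\in\mathcal M_{k+1}$. With maxima taken over undetected contrasts,*
$$\epsilon_{k+1}\le\max_\lambda\|F_\lambda\|_\infty+C/T,\qquad e_j^+\le\max_\lambda[\phi_\lambda]_j+C/T .$$
*Moreover, $\|(D_{\hat m_{k+1}}-D_*)(\cdot,\hat p(\cdot))\|_{L^2(P)}\le C\delta$.*

Lemma 1 therefore applies to every survivor, with $\varpi=w_1$. The next bound makes second-order errors as small as $w^\beta$.

**Lemma 3.** *$\epsilon_k\le Cw_k^{\beta/2}$ for every epoch $k$ that starts.*

At this accuracy the problem is essentially linear. Local prices measure $\phi_\lambda'$, whereas greedy prices measure only the sum $\phi_\lambda(\hat q(x))+h_\lambda(x)$. Put $b_j=\delta+\theta e_j$.

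**Lemma 4.** *Every undetected contrast satisfies*
$$\sum_j\nu_j\big([\phi_\lambda]_j-Cb_j\big)_+^2\le C\varsigma/\delta^2.\tag{5}$$
*If $A<4\beta-3$, then for each $\alpha\in\{\delta^2,2\delta^2,4\delta^2,\dots\}$ with $\alpha\le1$ it also satisfies*
$$|\phi_\lambda(\hat q(x))+h_\lambda(x)|\le Cw\big(b_{j(x)}+\delta/\sqrt\alpha\big)\tag{6}$$
*outside a set of contexts of Lebesgue measure at most $C\alpha w/\ell$.*

Different cells may have different worst contrasts. Using (5) alone therefore costs $\varsigma/\delta^2$ for each of the $O(1/w)$ cells. The next result uses (6) to pay this amount only $O(\ell w^{-\kappa})$ times. Its proof restricts $h_\lambda$ to a random line segment, on which $h_\lambda$ has $O(w^{-\beta/\gamma})$ degrees of freedom at accuracy $w^\beta$.

**Proposition 1.** $\displaystyle\sum_j\nu_j(e_j^+)^2\le C\ell\delta^2+C\theta^2\sum_j\nu_je_j^2 .$

### 3.3 Regret guarantee

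**Theorem 1 (Upper bound).** *Let $\beta>2$, $\gamma>0$ and $A\ge A_0$. Under Assumptions A–C and condition (4), hull elimination satisfies*
$$\sup_{m\in\mathcal M}\mathrm{Regret}_m(T)\le C\,T^{1-(2\beta-2)/A}\log^{5/2}T .$$

*Proof.* There are $O(\ell)$ epochs, so the failure events contribute $o(1)$. Define
$$e^{(k)}(x)=e_{j(x)},\qquad E_k=\|e^{(k)}\|_{L^2(P)}+\|\hat p_k-p_*\|_{L^2(P)} .$$
Lemma 1 gives $E_1\le C\delta_1$.

Fix $x$, and let $m$ be $\hat m_{k+1}$ or $m_*$. The number $s_m=D_m(x,\hat p_k(x))$ is within $\epsilon_k\le w_k/2$ of $\hat q_k(x)$, so it lies in $I^+_{j(x)}$. Also,
$$\partial_pR_m(x,\hat p_k(x))=s_m+\hat p_k(x)/G_m'(s_m).$$
Lemma 1(a) and (c) now give
$$|\hat p_{k+1}-p_*|(x)\le C|s_{\hat m_{k+1}}-s_{m_*}|+Ce^+_{j(x)}+C\theta|\hat p_k-p_*|(x).$$

Next, $|\hat q_{k+1}-\hat q_k|\le L_g|\hat p_{k+1}-\hat p_k|+\epsilon_k$ and $2w_{k+1}+\epsilon_k\le w_k$. Hence every point of the enlarged cell of $x$ in epoch $k+1$ lies within $L_g|\hat p_{k+1}-\hat p_k|(x)$ of its enlarged cell in epoch $k$. The differences $G_m'-G_{m'}'$ are $C\theta$-Lipschitz, so
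$$e^{(k+1)}(x)\le e^+_{j(x)}+C\theta|\hat p_{k+1}-\hat p_k|(x).$$

Take $L^2(P)$ norms in the last two displays. Lemma 2 and Proposition 1 yield $E_{k+1}\le C\sqrt\ell\,\delta_k+C\theta E_k$. Since $\theta\to0$ and $\delta_k/\delta_{k+1}$ is constant, induction gives $E_k\le C\sqrt\ell\,\delta_k$.

A local price is within $Cw$ of $\hat p(x)$. By Assumption C, a period of epoch $k$ therefore costs at most $C(E_k^2+\delta_k^2)\le C\ell\delta_k^2$. Put $\rho_A=1-(2\beta-2)/A>1/2$. Epoch $k$ costs at most $C\ell^4w_k^{-A\rho_A}$, and the last epoch has $w_k^{-A}\le CT/\ell^3$. The geometric sum is at most $C\ell^{4-3\rho_A}T^{\rho_A}$. The initial phase adds at most $\lceil\sqrt T\rceil$. ∎

## 4 Matching lower bound

### 4.1 The hard markets

Let $\xi_0$ be the sum of a uniform variable on $[-1/4,1/4]$ and an independent variable with density proportional to $\exp(-1/(1-400z^2))$ on $|z|<1/20$. Its tail $g_0$ is smooth and log-concave, and $g_0(z)=1/2-2z$ on $[-1/5,1/5]$. All our hard markets have valuations
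$$v=\mu(x)+\xi_0+\phi(\xi_0),\tag{7}$$
where $\phi$ is smooth, small, supported in $[-1/5,1/5]$ and has integral zero. Their demand is
$$D(x,p)=g_0(\zeta),\qquad\text{where }\zeta=\zeta(x,p)\text{ solves }\ \zeta+\phi(\zeta)+\mu(x)=p.\tag{8}$$

Fix a smooth $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $\varphi'=1$ on $[1/3,2/3]$. Take $w>0$ and an integer $N\le1/(20w)$. With $x^{(1)}$ the first coordinate of $x$, put
$$\mu_0(x)=\tfrac12+2Nwx^{(1)},\qquad z^0(x)=-\tfrac18-Nwx^{(1)},\qquad p^0=\mu_0+z^0 .$$
Then $p^0$ is the optimal price when $\mu=\mu_0$ and $\phi=0$. For $\omega\in\{\pm1\}^N$ and a small constant $c_0$, define
$$\phi_j(z)=c_0w^\beta\varphi\Big(j+\frac{z+1/8}w\Big),\qquad \phi_\omega=\sum_{j=1}^N\omega_j\phi_j,\qquad \mu_\omega(x)=\mu_0(x)-\phi_\omega(z^0(x)).\tag{9}$$

At the price $p^0(x)$, equation (8) has the solution $\zeta=z^0(x)$ for every $x$ and every $\omega$. The whole curve $p^0$ thus carries no information about $\omega$, although the optimal prices differ from it by order $w^{\beta-1}$. The correction in $\mu_\omega$ has $\mathcal H^\gamma$ norm of order $w^\beta N^\gamma$, which allows $N\asymp w^{-\kappa}$.

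### 4.2 The minimax exponent

**Theorem 2 (Lower bound).** *Let $\beta\ge2$, $\gamma>0$ and $d\ge1$. There are constants $\bar L,\bar\sigma>0$, depending only on $\beta$, with the following property. If $L_\mu\ge1$, $L_g,L_r\ge\bar L$ and $\sigma_r\le\bar\sigma$, then under uniform contexts every policy satisfies*
$$\sup_{m\in\mathcal M}\mathrm{Regret}_m(T)\ge c\,T^\rho .$$
*If $\gamma\le\beta$, the lower bound $c\,T^{(2\beta-1)/(4\beta-3)}$ holds even on markets with $1/20\le\partial\mu/\partial x^{(1)}\le1/5$.*

The proof is in Appendix C.

**Corollary 1.** *Let $\beta>2$, with constants as in Theorem 2.*

*(a) If $P$ is known, the minimax regret is $\widetilde\Theta(T^\rho)$.*

*(b) The same holds for unknown $P$ if $\beta\ge3$, or $\gamma\le\beta$, or $d\le2\gamma$, or $d\ge3\gamma$. This covers all $d\le4$.*

*(c) Whether or not $P$ is known, the exponent in (1) is optimal exactly when $d=1$ and $\beta-1\le\gamma\le\beta$.*

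*Proof.* For (a), take $A=A_0$ in Theorem 1.

For (b), we check (4) with $A=A_0$. Put $r=d/\gamma$. If $\gamma\le\beta$ or $r\ge3$, then $A_0\ge4\beta-3$. If $r\le2$, then $A_0\ge2\beta+1\ge1+\beta r$. If $r\le3\le\beta$, then $A_0\ge(\beta-1)(2+r)\ge1+\beta r$. If all four conditions fail, then $d>2\gamma>4$.

For (c), the first term of $\rho$ is smaller than $\frac{2\gamma+d}{4\gamma+d}$, and the second is smaller than $\frac{2\beta-1}{4\beta-3}$. The third is at most $\frac{2\beta-1}{4\beta-3}$, with equality exactly when $\gamma\le\beta$. So $\rho$ equals the exponent in (1) exactly when $d(\beta-1)\le\gamma\le\beta$, which forces $d=1$. If (4) fails at $A_0$, take $A=4\beta-3$. The resulting exponent is below $3/5$, while the exponent in (1) exceeds $2/3$ because $d>2\gamma$. ∎

## 5 Discussions

A continuously distributed context provides free exploration only to the extent that the utility cannot imitate a change of noise law. For $\gamma\le\beta$ the imitation is complete, and the finite-support rate of Fan et al. (2026) persists. As $\gamma\to\infty$, the exponent $\rho$ decreases to $\max\{1/2,3/(2\beta+1)\}$, the exponent of Chai et al. (2026) for linear utility.

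Three questions remain. First, our upper bound excludes $\beta=2$. At that value Theorem 2 matches (1) when $\gamma\ge d$. Second, when $P$ is unknown and (4) fails at $A_0$, we prove only the exponent given by $A=\min\{4\beta-3,1+\beta d/\gamma\}$, and we do not know whether $\rho$ is attainable. Third, we do not know a polynomial-time policy that attains $\rho$.

## Appendix A. Proofs for Section 2

We use two standard facts here and in Appendix B.

**(F1)** On a cube of side $b$, a function of bounded $\mathcal H^a$ norm is within $Cb^a$ of a polynomial of degree less than $a$. A bounded $\mathcal H^a$ ball on $[0,1]^k$ has a sup-norm $\eta$-net of log-cardinality at most $C\eta^{-k/a}$ (Kolmogorov and Tikhomirov, 1959).

**(F2)** Let $\beta>2$, and let $f$ have bounded $\mathcal H^\beta$ norm on an interval $J$. If $S\subset J$ has measure at least $|J|/6$, then
$$\sup_J|f^{(i)}|\le C|J|^{-i}\big(\sup_S|f|+|J|^\beta\big),\qquad i=0,1,2 .$$
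To see this, apply the inequalities of Remez and Markov to a Taylor polynomial of $f$. By Chebyshev's inequality, $\sup_S|f|$ may be replaced by the root mean square of $f$ on $J$.

### A.1 Proof of Lemma 1

*(a)* By (3), $\|\mu_m-\mu_*\|_\infty\le2\varpi^\beta$. Since $g_m(z)=D_m(x,z+\mu_m(x))$, we get $\|g_m-g_*\|_\infty\le C\varpi^\beta$. Fix $x$ and put $H=(R_m-R_*)(x,\cdot)$. Fact (F2), on intervals of length $\varpi$, gives
$$|g_m'-g_*'|+|H'|\le C\varpi^{\beta-1},\qquad |H''|\le C\varpi^{\beta-2}.$$
Adding the lower bounds of Assumption C for the two markets gives $\sigma_r|p_m-p_*|^2\le H(p_m)-H(p_*)$. Hence $\sigma_r|p_m-p_*|\le|H'(\tilde p)|$ for some $\tilde p$ between $p_m$ and $p_*$. This proves the first claim. For the second, use
$$|H'(\tilde p)|\le|H'(p)|+C\varpi^{\beta-2}\big(|p-p_*|+|p_m-p_*|\big)$$
and absorb the last term.

*(b)* One endpoint of $[0,1]$ is at distance at least $1/2$ from $p_m(x)$, and revenue is nonnegative. So $q_m\ge p_mq_m\ge\sigma_r/8$. The first-order condition gives $-g_m'(p_m-\mu_m)=q_m/p_m\ge\sigma_r/8$. The argument in (a), applied to $H=R_m(x,\cdot)-R_m(x',\cdot)$, gives $|p_m(x)-p_m(x')|\le C|\mu_m(x)-\mu_m(x')|$. The bound for $q_m$ follows.

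*(c)* The function $p_*-\mu_*$ is continuous, so its range is an interval $K$. Let $K^r$ be its $r$-neighborhood, with $r=\sigma_r/(32L_g)$. By (a) and (b), $-g_m'\ge\sigma_r/32$ on $K^{2r}$. Take $I=g_*(K^r)$. For small $\varpi$, this interval lies in the interior of $g_m(K^{2r})$ and contains a fixed neighborhood of $q_m(\mathcal X)$. The inverse function theorem gives the norm bound, the inequality $|G_m'|\ge1/L_g$ and the case $i=0$. The cases $i=1,2$ follow from (F2). ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 2

With probability $1-o(T^{-3})$, every initial cube receives at least $cT^{1/4}$ observations and
$$\|\widetilde D-D_*\|_\infty\le CT^{-2a}+CT^{-1/8}\sqrt\ell\le T^{-a}\le w_1^\beta .$$
So $m_*\in\mathcal M_1$.

Consider one test, and condition on the contexts if $Q$ is empirical. Write $U=D_+-D_-$. If $m_*\in\mathcal S_+$, the closest-point property gives $\langle U,D_*-D_+\rangle\ge0$, and so $\mathbb EZ\ge n\|U\|^2/2$. The summands of $Z$ are independent and bounded by one, with total variance at most $n\|U\|^2$. Bernstein's inequality gives
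$$\mathbb P(Z\le0)\le e^{-cn\varsigma}\le e^{-c\ell^2}.$$
The case $m_*\in\mathcal S_-$ is symmetric. There are $T^{O(1)}$ tests, so $m_*$ survives all of them.

Suppose $m,m'\in\mathcal M_{k+1}$ satisfy $\Lambda(m)-\Lambda(m')>2/T$. Round $\Lambda(m')$ up to $u$ and $\Lambda(m)$ down to $u'$ in $T^{-1}\mathbb Z$. Since both markets survived, the corresponding test was not run. The weights of $D_+$ and $D_-$ therefore form an undetected contrast $\lambda$, and the $\lambda$-weighted sum of $\Lambda$ is at least $\Lambda(m)-\Lambda(m')-2/T$. Passing from grid points to arbitrary points costs $C/T$. This proves the two displayed bounds.

By (F1) and (2), the net in Step 3 has log-cardinality at most $C(\delta^{-d/\gamma}+\delta^{-1/\beta})\le Cn\delta^2$. With probability $1-e^{-cn}$ there are at least $n/4$ greedy observations. The excess squared loss of a net function $f$ has mean $\|f-D_*(\cdot,\hat p)\|_{L^2(P)}^2$ and variance at most four times this mean. By Bernstein's inequality and a union bound, the fit is within $C\delta$ of $D_*(\cdot,\hat p)$ in $L^2(P)$. Since $m_*$ is a candidate in Step 3, the triangle inequality and Assumption A finish the proof. ∎

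### B.2 Proof of Lemma 3

Fix an undetected contrast, drop its subscript, and put $\psi=\sum_m\lambda_mg_m$. Every $m\in\mathcal M_k$ satisfies $|\mu_m-\hat\mu|\le\epsilon_k\le C\theta$ and $|g_m'-\hat g'|\le C\theta$. Expand $g_m$ around $z$ and use $\sum_m\lambda_m=0$. For all $x$ and $z$, this gives
$$F(x,\hat\mu(x)+z)=\psi(z)-\hat g'(z)h(x)+O(\theta\epsilon_k).\tag{10}$$

*Uniform prices control $\psi$.* Averaging the last two terms of $A_0$ in (2) gives $A\ge3\beta-3/2$. Because the contrast is undetected, some $x_0$ satisfies
$$\int_0^1F(x_0,p)^2dp\le\varsigma/\delta^2\le w^{\beta+1/2}.$$
Fact (F2), on intervals of length $\sqrt w$, yields $|F(x_0,p)|\le Cw^{\beta/2}$ on $[0,1]$. Outside this interval $F$ vanishes. By (3), $|h(x_0)|\le Cw^{\beta/2}$. Then (10) gives $\|\psi\|_\infty\le C\Xi$, where $\Xi=w^{\beta/2}+\theta\epsilon_k$.

*Greedy prices control $h$.* By (10) and Lemma 1(b), $|h(x)|\le C|F(x,\hat p(x))|+C\Xi$. Partition $\mathcal X$ into cubes $V$ of side $b=1/\lceil\delta^{-1/\gamma}\rceil$. On each cube, consider the Gram matrix of the rescaled monomials of degree less than $\gamma$ under $b^{-d}Q|_V$. Its eigenvalues lie in $[c,C]$. For $Q=P$ this follows from Assumption A. For empirical $Q$ it follows from Bernstein's inequality applied to each entry, since $nb^d\ge c\ell^3$. Together with (F1), this gives
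$$\sup_V|h|\le C\delta+C\Big(b^{-d}\int_Vh^2\,dQ\Big)^{1/2}\le C\delta+C\sqrt{\varsigma b^{-d}}+C\Xi\le C\Xi .$$
Here we used $\varsigma\le\delta^{2+d/\gamma}$ and $\delta\le w^{\beta/2}$.

By (10), $\|F\|_\infty\le C\Xi$. Lemma 2 gives $\epsilon_{k+1}\le Cw_k^{\beta/2}+C\theta\epsilon_k$. The claim follows by induction, because $\epsilon_1\le2w_1^\beta$ and $\theta\to0$. ∎

### B.3 Proof of Lemma 4

Let $s\in I_j^+$, $p=\hat\mu(x)+\hat G(s)$ and $s_m=D_m(x,p)$. Then $|s_m-s|\le\epsilon_k$, and
$$p=\mu_m(x)+G_m(s_m)=\mu_m(x)+G_m(s)+\hat G'(s)(s_m-s)+O(\epsilon_ke_j+\epsilon_k^2).$$
By Lemma 3, $\epsilon_k\le C\theta w$ and $\epsilon_k^2\le Cw\delta$, so the remainder is $O(wb_j)$. Summing against $\lambda$ gives
$$|\phi_\lambda(s)+h_\lambda(x)|\le C\big|F_\lambda(x,\hat\mu(x)+\hat G(s))\big|+C_1wb_j.\tag{11}$$

*Proof of (5).* For $x$ with $j(x)=j$, apply (F2) to $s\mapsto\phi_\lambda(s)+h_\lambda(x)$ on $I_j^+$. By (11),
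$$\big([\phi_\lambda]_j-Cb_j\big)_+^2\le\frac C{w^2}\cdot\frac1{3w}\int_{I_j^+}F_\lambda(x,\hat\mu(x)+\hat G(s))^2ds .$$
Integrate against $Q$. Local prices have probability $\delta^2/w^2$, so we obtain (5) with $Q(j(x)=j)$ in place of $\nu_j$. Chernoff's bound gives $\nu_j\le2Q(j(x)=j)+\ell^2/n$ for all $j$. Since $[\phi_\lambda]_j\le C$, changing the weights adds at most $C\ell^2/(nw)\le C\varsigma/\delta^2$.

*Proof of (6).* Put
$$f=\phi_\lambda\circ\hat q+h_\lambda,\qquad B(x)=C_1wb_{j(x)},\qquad \eta=w^\beta/\sqrt\alpha\le w .$$
Use (11) at $s=\hat q(x)$. Markov's inequality and $A\ge2\beta+1$ give
$$Q(|f|>B+\eta)\le C\varsigma/\eta^2\le C\alpha w/\ell .$$
If $Q=P$, this proves (6).

Otherwise, (4) gives $A\ge1+\beta r$ with $r=\max\{2,d/\gamma\}$. By (F1), the functions $f$ arising from all contrasts have a sup-norm $\eta$-net of log-cardinality at most $C\eta^{-r}$. This net and the function $B$ are fixed before the epoch. If $\tilde f$ is a net point within $\eta$ of $f$, then
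$$\{|f|>B+3\eta\}\subset\{|\tilde f|>B+2\eta\}\subset\{|f|>B+\eta\}.$$
Apply Chernoff's bound to the middle sets, with a union bound over the net and the $O(\ell)$ values of $\alpha$. Since $\ell^2\le\eta^{-r}$, we get simultaneously for all contrasts
$$P(|f|>B+3\eta)\le2Q(|f|>B+\eta)+C\eta^{-r}/n .$$
Finally, $\eta^{-r}\le\alpha w^{-\beta r}\le\alpha w^{1-A}$, so the last term is at most $C\alpha w/\ell^3$. Assumption A converts $P$ to Lebesgue measure. ∎

### B.4 Proof of Proposition 1

For each cell $j$, choose an undetected contrast that maximizes $[\phi_\lambda]_j$. Denote its functions by $\phi^j$ and $h^j$. By Lemma 2, it suffices to prove
$$\sum_j\nu_j[\phi^j]_j^2\le C\ell\delta^2+C\sum_j\nu_jb_j^2.\tag{12}$$
For one fixed undetected contrast and any set $\mathcal B$ of cells, (5) implies
$$\sum_{j\in\mathcal B}\nu_j[\phi_\lambda]_j^2\le C\varsigma/\delta^2+C\sum_{j\in\mathcal B}\nu_jb_j^2.\tag{13}$$

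If $A\ge4\beta-3$, apply (13) to each cell separately. This proves (12), because $\varsigma/(w\delta^2)\le\delta^2$.

Now suppose $A<4\beta-3$. Then $\gamma>\beta$, so $\hat q$ is $C$-Lipschitz by Lemma 1(b). Put $N=\lceil w^{-\beta/\gamma}\rceil$. The third term of $A_0$ gives
$$N\varsigma/\delta^2\le\delta^2.\tag{14}$$

*Step 1: grouping cells by tail mass.* Let $\alpha_j=\min\{\sum_{i<j}\nu_i,\sum_{i>j}\nu_i\}$. For any $\alpha>0$, the cells with $\sum_{i<j}\nu_i<\alpha$ form an initial run, whose mass is below $\alpha$ once its last cell is removed. The same holds from the right. Hence the cells with $\alpha_j<\alpha$ have mass at most $2\alpha$, apart from at most two cells.

Group the cells according to $\alpha_j<\delta^2$ or $\alpha\le\alpha_j<2\alpha$, for $\alpha=\delta^2,2\delta^2,\dots$. Remove the exceptional cells from each group. There are $O(\ell)$ of them in total, and (13) and (14) bound their contribution. The first group contributes at most $C\delta^2$, since $[\phi^j]_j\le C$. It remains to show that every other nonempty group $\mathcal J$, which has mass at most $4\alpha$, satisfies
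$$\sum_{j\in\mathcal J}\nu_j[\phi^j]_j^2\le C\delta^2+C\sum_{j\in\mathcal J}\nu_j\tilde b_j^2,\qquad \tilde b_j=b_j+\delta/\sqrt\alpha.\tag{15}$$
Indeed, $\sum_{j\in\mathcal J}\nu_j\delta^2/\alpha\le4\delta^2$, and there are $O(\ell)$ groups.

*Step 2: a random segment.* Let $\mathcal X_-=\{x:j(x)<\min\mathcal J\}$ and $\mathcal X_+=\{x:j(x)>\max\mathcal J\}$. Both sets have volume at least $c\alpha$. Draw independent uniform points $X_\pm\in\mathcal X_\pm$, and put
$$\Gamma(\tau)=(1-\tau)X_-+\tau X_+,\qquad 0\le\tau\le1 .$$
Conditioning on the endpoint with the smaller weight shows that $\Gamma(\tau)$ has density at most $C/\alpha$. The expected time that $\Gamma$ spends in the exceptional set of (6) for $(\phi^j,h^j)$ is therefore at most $C_2w/\ell$. Call $j$ *good* if this time is at most $2C_2w/\ell$. Each $j\in\mathcal J$ is good with probability at least $1/2$. By taking expectations, it suffices to prove (15) for each fixed segment, with the left side restricted to good cells.

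*Step 3: few parameters along the segment.* The function $\hat q\circ\Gamma$ is Lipschitz and crosses all cells of $\mathcal J$. Let $\tau(s)$ be the first time it equals $s$. This is an increasing function of $s$. Let $i$ be good. A Lipschitz map expands measure by at most a constant factor, so (6) gives
$$|\phi^i(s)+h^i(\Gamma(\tau(s)))|\le Cw\tilde b_j\qquad(s\in I_j,\ j\in\mathcal J),$$
except on a set of values $s$ of measure at most $Cw/\ell$.

Cut $[0,1]$ into $N$ equal pieces. By monotonicity, at most $N$ cells have $\tau(I_j)$ meeting more than one piece. By (13) and (14), their total contribution is bounded by the right side of (15). Sort the remaining good cells into at most $N$ blocks, according to the piece that contains $\tau(I_j)$.

Fix a block $\mathcal B$. By (F1), on the corresponding piece each $h^i\circ\Gamma$ is within $CN^{-\gamma}\le Cw\delta$ of a polynomial $\pi_i$ of degree less than $\gamma$. So for $i,j\in\mathcal B$,
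$$|\phi^i(s)+\pi_i(\tau(s))|\le Cw\tilde b_j\tag{16}$$
for all $s\in I_j$ outside a set of measure at most $Cw/\ell$.

*Step 4: few contrasts per block.* Among the polynomials $\pi_i$ with $i\in\mathcal B$, choose a basis $\{\pi_i:i\in\mathcal B_0\}$ of their span that has maximal volume. Then $|\mathcal B_0|\le\lceil\gamma\rceil$. By Cramer's rule, every $j\in\mathcal B$ has $\pi_j=\sum_{i\in\mathcal B_0}a_{ji}\pi_i$ with $|a_{ji}|\le1$.

The function $\phi^j-\sum_ia_{ji}\phi^i$ has bounded $\mathcal H^\beta$ norm. By (16), its absolute value is at most $Cw\tilde b_j$ on at least half of $I_j$. Fact (F2) on $I_j^+$ gives
$$[\phi^j]_j\le\sum_{i\in\mathcal B_0}[\phi^i]_j+C\tilde b_j .$$
Square this inequality, multiply by $\nu_j$ and sum over $j\in\mathcal B$. Applying (13) to each of the contrasts indexed by $\mathcal B_0$, we obtain
$$\sum_{j\in\mathcal B}\nu_j[\phi^j]_j^2\le C\varsigma/\delta^2+C\sum_{j\in\mathcal B}\nu_j\tilde b_j^2 .$$
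Summing over the blocks and using (14) proves (15). ∎

## Appendix C. Proofs for the lower bound in Section 4

### C.1 Main reduction

We state two lemmas, deduce Theorem 2, and then prove the lemmas.

**Lemma 5.** *There are $c_1,\bar L,\bar\sigma>0$, depending only on $\beta$, with the following property. Let $\phi$ be as in (7) with $\|\phi\|_{\mathcal H^\beta}\le c_1$. Let $\mu$ take values in $[1/3,2/3]$, with $\|\mu\|_{\mathcal H^\gamma}\le1$. Then (7) defines a market in $\mathcal M$ whenever the class constants are as in Theorem 2.*

Consider such markets $m_\omega$, indexed by $\omega\in\{\pm1\}^N$, with optimal prices $p_\omega$ and solutions $\zeta_\omega$ of (8). Let $\omega^j$ be $\omega$ with sign $j$ flipped. For a fixed policy, let $\overline{\mathcal R}$ be the regret averaged over $\omega$, and put
$$\mathcal I=2^{-N}\sum_\omega\mathbb E_\omega\sum_{t\le T}\sum_{j\le N}(\zeta_\omega-\zeta_{\omega^j})^2(x_t,p_t).$$
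The next lemma is a version of Assouad's argument.

**Lemma 6.** *Let $S_1,\dots,S_N\subset\mathcal X$ be disjoint sets of volume $v_0/N$ each. Suppose that, for some function $p^0$, we have $\omega_j(p_\omega-p^0)\ge\Delta>0$ on $S_j$ for all $\omega$ and $j$. There is an absolute constant $c_*>0$ such that $\mathcal I\le c_*N$ implies $\overline{\mathcal R}\ge v_0\bar\sigma T\Delta^2/8$.*

*Proof of Theorem 2.* We use one family for each term of $\rho$. The constants $c,C$ below do not depend on the small constant $c_0$.

*Family 1: hidden noise bumps.* Use (9) with
$$w=T^{-1/(4\beta-4+\kappa)},\qquad N=\lfloor w^{-\kappa}/20\rfloor .$$
The $\phi_j$ have disjoint supports in $[-7/40,-1/8]$, so $\|\phi_\omega\|_{\mathcal H^\beta}\le Cc_0$. Also,
$$\mu_\omega(x)-\mu_0(x)=-c_0w^\beta\sum_j\omega_j\varphi(j-Nx^{(1)}).$$
This function has $\mathcal H^\gamma$ norm at most $Cc_0w^\beta N^\gamma\le Cc_0$, because $\kappa\gamma\le\beta$. So Lemma 5 applies. If $\gamma\le\beta$, then $\partial\mu_\omega/\partial x^{(1)}\to1/10$ uniformly, as the last sentence of the theorem requires.

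For $|p-p^0(x)|\le1/50$ we have $|\zeta_\omega|\le1/5$, and hence
$$\partial_pR_\omega=\frac12-2\zeta_\omega-\frac{2p}{1+\phi_\omega'(\zeta_\omega)},\qquad \partial_p^2R_\omega=-4+O(c_0).\tag{17}$$
This window contains $p_\omega(x)$, since $R_\omega$ is within $o(1)$ of the unperturbed revenue. At $p=p^0$ we have $\zeta_\omega=z^0$ and $1/2-2z^0=2p^0$. Therefore
$$\partial_pR_\omega(x,p^0)=\frac{2p^0\phi_\omega'(z^0)}{1+\phi_\omega'(z^0)}.\tag{18}$$
Let $S_j=\{x:j-Nx^{(1)}\in[1/3,2/3]\}$. On this set, $\phi_\omega'(z^0)=\omega_jc_0w^{\beta-1}$. With $\Delta=cc_0w^{\beta-1}$, equations (17) and (18) give
$$\omega_j(p_\omega-p^0)\ge\Delta\ \text{ on }S_j,\qquad |p_\omega-p^0|\le C\Delta\ \text{ on }\mathcal X.\tag{19}$$

For this family, equation (8) reads
$$\zeta-z^0+\phi_\omega(\zeta)-\phi_\omega(z^0)=p-p^0 .$$
Its left side has slope at least $1/2$ in $\zeta$. Hence
$$|\zeta_\omega-z^0|\le2|p-p^0|,\qquad |\zeta_{\omega^j}-\zeta_\omega|\le4|\phi_j(\zeta_\omega)-\phi_j(z^0)| .$$
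The last expression is nonzero for at most two indices $j$, and it is at most $C\Delta|p-p^0|$. By (19) and quadratic growth,
$$\mathcal I\le C\Delta^2\big(\overline{\mathcal R}+T\Delta^2\big).$$
If $\overline{\mathcal R}\le T\Delta^2$, then $\mathcal I\le CT\Delta^4\le Cc_0^4w^{-\kappa}\le c_*N$ for small $c_0$, and Lemma 6 applies. In either case, $\overline{\mathcal R}$ is at least a constant times
$$Tw^{2\beta-2}=T^{\frac{2\beta-2+\kappa}{4\beta-4+\kappa}} .$$

*Family 2: known utility.* This family recovers the exponent of Chai et al. (2026) inside $\mathcal M$. Take $N=\lceil T^{1/(2\beta+1)}\rceil$ and $w=1/(20N)$. Use $\phi_\omega$ from (9), but keep $\mu=\mu_0$. Now $\zeta_\omega(x,p^0)=z^0+O(c_0w^\beta)$. So (18) holds up to an error $O(c_0w^\beta)$, and (19) still follows. We have $|\zeta_{\omega^j}-\zeta_\omega|\le4|\phi_j(\zeta_\omega)|$, which is nonzero for at most one $j$. Thus $\mathcal I\le Cc_0^2Tw^{2\beta}\le c_*N$. Lemma 6 gives regret at least of order $Tw^{2\beta-2}\asymp T^{3/(2\beta+1)}$.

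*Family 3: known noise.* Take $\phi=0$ and $b=1/\lceil T^{1/(2\gamma+d)}\rceil$. Split $\mathcal X$ into $N=b^{-d}$ cubes $a_j+b[0,1]^d$. Let $\chi$ be smooth, supported in $(0,1)^d$ and equal to one on $[1/3,2/3]^d$. Put
$$\mu_\omega(x)=\tfrac12+c_0b^\gamma\sum_j\omega_j\chi\big((x-a_j)/b\big).$$
Lemma 5 applies, and $p_\omega=1/8+\mu_\omega/2$. The hypothesis of Lemma 6 holds with $p^0=3/8$, $S_j=a_j+b[1/3,2/3]^d$ and $\Delta=c_0b^\gamma/2$. Moreover, $\mathcal I\le Cc_0^2Tb^{2\gamma}\le c_*N$. The regret is therefore at least of order $Tb^{2\gamma}\asymp T^{d/(d+2\gamma)}$. ∎

### C.2 Proof of Lemma 5

The density of $\xi_0$ is constant on the support of $\phi$, so $\xi_0+\phi(\xi_0)$ has mean zero. The map $\mathrm{id}+\phi$ is an increasing diffeomorphism that fixes the complement of $[-1/5,1/5]$. Hence the noise stays in $[-3/10,3/10]$, and valuations lie in $[0,1]$. The tail $g=g_0\circ(\mathrm{id}+\phi)^{-1}$ has bounded $\mathcal H^\beta$ norm. The function $g-g_0$ and its first two derivatives are $O(c_1)$.

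For $u\in[0,1]$, the function $r(p)=pg_0(p-u)$ is positive exactly on $(0,u+3/10)$, and $(\log r)''\le-1/p^2$ there. So $r$ has a unique maximizer, at which $r''<0$. The hazard rate of $\xi_0$ is nondecreasing and equals $4$ at zero. Thus $(\log r)'(1)\le-3$ whenever $r(1)>0$, and the maximizer lies in $(0,1)$.

By compactness, uniformly in $u$, we have $r''\le-c$ on a fixed neighborhood of the maximizer and a revenue gap of at least $c$ outside it. Both properties persist when $g_0$ is replaced by $g$ and $c_1$ is small. They imply the bounds of Assumption C, in fact for every utility value in $[0,1]$. ∎

### C.3 Proof of Lemma 6

Let $\mathbb P_\omega$ be the law of the transcript under $m_\omega$. Let $\mathbb M$ be its law under the demand $(D_\omega+D_{\omega^j})/2$. For $s,s'\in[0,1]$, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\Big(\mathrm{Ber}(s),\mathrm{Ber}\big(\tfrac{s+s'}2\big)\Big)\le\frac{(s-s')^2}{(s+s')(2-s-s')}\le(\sqrt s-\sqrt{s'})^2+(\sqrt{1-s}-\sqrt{1-s'})^2 .$$
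Every nonnegative $C^2$ function $f$ on $\mathbb R$ satisfies $f'^2\le2\|f''\|_\infty f$. Hence $\sqrt{g_0}$ and $\sqrt{1-g_0}$ are Lipschitz. By (8) and the chain rule,
$$\mathrm{KL}(\mathbb P_\omega,\mathbb M)\le C\,\mathbb E_\omega\sum_t(\zeta_\omega-\zeta_{\omega^j})^2(x_t,p_t).$$
The same bound holds with $\omega$ and $\omega^j$ exchanged. By the triangle, Pinsker and Jensen inequalities, the average of $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})$ over $(\omega,j)$ is at most $C\sqrt{\mathcal I/N}$. This is at most $1/2$ when $c_*$ is small.

Given $x_t=x\in S_j$, the sign of $p_t-p^0(x)$ is a guess of $\omega_j$ based on the past, and the past is independent of $x_t$. Averaged over $(\omega,j)$, this guess is wrong with probability at least $1/4$. A wrong guess costs at least $\bar\sigma\Delta^2/2$. The sets $S_j$ have total volume $v_0$, so summing over $t$ proves the lemma. ∎
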